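# The packing chromatic number of $D(1,t)$ is 15 or 16 for every large odd $t$, and at most 23 for every large even $t$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infinite square lattice has a packing 15-colouring that repeats on a $72\times72$ grid. We ask how many colours are needed when a period is prescribed. We show that every vector $(m,n)$ with $m+n\ge561$ is a period of a packing colouring with at most 23 colours, and with at most 16 colours if 4 also divides $m+n$. Consequently the distance graph $D(1,t)$ has packing chromatic number 15 or 16 for every odd $t\ge563$, and between 15 and 23 for every even $t\ge560$. The previous upper bounds for all large odd and even $t$ were 30 and 56. Our colourings are explicit and are verified by hand. The lower bound rests on the theorem of Subercaseaux and Heule.

*Keywords:* packing chromatic number, square lattice, distance graph, periodic colouring. *MSC:* 05C15.

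## 1. Introduction

Packing colourings were introduced by Goddard et al. [3] as a model of frequency assignment. A *packing $K$-colouring* of a graph $G$ gives each vertex a colour from $\{1,\dots,K\}$ so that distinct vertices of colour $c$ are at distance greater than $c$. The least such $K$ is the *packing chromatic number* $\chi_p(G)$.

The infinite square lattice $P_\mathbb Z\Box P_\mathbb Z$ has vertex set $\mathbb Z^2$, and its edges join points at distance 1. Goddard et al. coloured it with 23 colours, and Soukal and Holub [5] found a $24\times24$ pattern with 17. Martin, Raimondi, Chen and Martin [4] planted colours 1 to 5 of that pattern in a $72\times72$ grid, which a SAT-solver completed to a 15-colouring. Subercaseaux and Heule [6] then proved by computer that the lattice has no packing 14-colouring.

Call $(m,n)$ a *period* of a colouring if translation by $(m,n)$ preserves it. Such a colouring passes to the cylinder obtained by rolling up the lattice along $(m,n)$. The vector $(m,0)$ gives $C_m\Box P_\mathbb Z$. For coprime positive integers $k<t$, the vector $(t,-k)$ gives the *distance graph* $D(k,t)$, in which two integers are adjacent when they differ by $k$ or $t$.

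**Further related work.** Togni [7] proved $\chi_p(D(1,t))\le40$ for large odd $t$ and $\chi_p(D(1,t))\le81$ for large even $t$. Ekstein, Holub and Lidický [1] reduced these bounds to 35 for odd $t\ge575$ and 56 for even $t\ge648$. For $D(k,t)$, Ekstein, Holub and Togni [2] obtained 30 when $k,t$ are odd and $t\ge825$, and 56 when they have opposite parities and $t\ge923$.

Both [1] and [2] cut the cylinder into pieces carrying the Soukal–Holub pattern, and separate the pieces by paths that use new colours. We owe the idea of assembling the cylinder from pieces to these papers. Recent bounds for small $t$, including $\chi_p(D(1,8))\ge18$, are due to Zhang [8].

**The question.** In [4], two colours were saved by enlarging the grid from 24 to 48 and then to 72. The number 15 cannot be lowered, but one may ask how much it depends on a fortunate choice of period. What happens if the period is chosen for us?

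**Our contribution.** We show that every long period is possible with few additional colours.

**Theorem 1.** *Let $m,n$ be integers, of either sign, with $m+n\ge561$. Then $(m,n)$ is a period of a packing $K$-colouring of the square lattice, where*

- *(a) $K=15$ if $4\mid m+n$ and $3\mid m-n$;*
- *(b) $K=16$ if $4\mid m+n$;*
- *(c) $K=21$ if $m+n$ is even;*
- *(d) $K=23$ in every case.*

**Corollary 2.** *Let $k<t$ be coprime positive integers with $k+t\ge561$. Then $15\le\chi_p(D(k,t))\le23$. If $k$ and $t$ are odd, the upper bound improves to 21. It improves to 16 if, moreover, whichever of $t\pm k$ is divisible by 4 is at least 561.*

*In particular, $\chi_p(D(1,t))\in\{15,16\}$ for every odd $t\ge563$. For such $t$ the value is 15 when $t\equiv\pm5\pmod{12}$.*

Our starting point was to read colours 1 to 7 of the $72\times72$ colouring along its diagonals. This reveals a block of width 9. One diagonal of the block can be deleted without needing a new colour, and mixing the two widths reaches every large circumference. What remains is to correct congruences modulo 3 and modulo 2.

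## 2. Encoding and construction

Write the vertex $(x,y)$ as $(a,b)=\big(\frac{x+y}2,\frac{x-y}2\big)$. From now until Section 2.4, the *distance* between two vertices means $\max(|a-a'|,|b-b'|)$, which is half their graph distance. A *conflict* is a pair of distinct vertices of the same colour $c$ at distance at most $c/2$.

Vertices with integer coordinates $(a,b)$ are called *cells*. The cell $(a,b)$ lies in *column* $a$ and *row* $b$. The other vertices form an independent set and will receive colour 1. Among cells, colours $2r$ and $2r+1$ both require distance at least $r+1$.

### 2.1. Two blocks

We group the columns into *strips*, which are *narrow* (one column) or *wide* (two columns). The strips are grouped into blocks of the following two kinds. Each bracket is a strip, and each column of a wide strip has a label.

$$
\begin{aligned}
A&:\quad[\,\cdot\,]\ \ [\,7,\ 6\,]\ \ [\,\cdot\,]\ \ [\,14/15,\ 7\,]\ \ [\,\cdot\,]\ \ [\,6,\ 12/13\,]\\
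B&:\quad[\,\cdot\,]\ \ [\,7,\ 6\,]\ \ [\,\cdot\,]\ \ [\,14/15,\ 7\,]\ \ [\,6,\ 12/13\,]
\end{aligned}
$$

Thus $A$ has 9 columns and 6 strips, and $B$ has 8 columns and 5 strips.

Fill the plane with a sequence of blocks and number the strips consecutively. The boundary between the two adjacent wide strips of a $B$ is a *joint*. The joints cut the plane into *bands*, each of at least 8 columns. Within a band, wide and narrow strips alternate, so the numbers of its wide strips all have the same parity.

Each band is given a residue $\lambda$ modulo 4 of that parity, and two distinct residues $\rho_4,\rho_5$ modulo 3. Each strip is given a *strip colour* from $\{8,9,10,11\}$, subject to the following condition.

> $(*)$ Two strips of the same strip colour have at least three strips between them, except that two strips of colour 8 may instead have just two wide strips between them.

Row $b$ is *active* in strip $j$ if $b\equiv j\pmod2$. In each active row of a strip, one cell is *primary*. In a narrow strip it is the only cell. In a wide strip it is the left cell if $b\equiv\lambda\pmod4$ and the right cell otherwise, and the other cell is *secondary*. So the secondary cells of a labelled column occupy one residue class of rows modulo 4.

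Colour the cells by three rules.

1. Cells in inactive rows get 2 or 3. This colour is constant on each column and alternates from column to column.
2. Secondary cells get the label of their column. For the labels 12/13 and 14/15, the two colours alternate along the column.
3. A primary cell in row $b$ gets 4 if $b\equiv\rho_4\pmod3$, gets 5 if $b\equiv\rho_5\pmod3$, and otherwise gets the strip colour.

We also allow a strip to have no strip colour. The cells that would receive it are then left uncoloured.

**Lemma 3.** *There are no conflicts in colours other than 4 and 5, and any two cells of colour 9 are at distance at least 6.*

*A conflict in colour $c\in\{4,5\}$ can occur only across a joint at which $\rho_c$ changes. If, from left to right at that joint, $\rho_c$ increases by 1 and $\lambda$ decreases by 1, then the left cell of the conflict lies in the last column of its band.*

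*Proof.* Rule 1 keeps equal colours at distance at least 2. In any sequence of blocks, two columns labelled 6, or two labelled 7, are at least 4 apart. Two columns with the same double label are at least 8 apart. The vertical spacings are likewise 4 and 8. Hence rule 2 creates no conflict.

Next consider two cells of the same colour in $\{8,9,10,11\}$.

- If they lie in one strip, their rows are distinct and congruent modulo 6.
- If at least five columns lie between their strips, their distance is at least 6.
- In the exceptional case of $(*)$, four columns lie between their strips. Their distance is at least 5, which suffices for colour 8.
- Otherwise the strips between them are narrow, wide and narrow. The two cells then lie in wide strips of one band, so their rows are congruent modulo 6. If the rows are equal, the cells occupy the same side of their strips and are exactly 6 apart.

This proves the first assertion.

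Finally, take two cells of colour $c\in\{4,5\}$ at distance at most 2. If they were in one row, their strips would have equal parity and would be separated by a single narrow strip. They would then occupy the same side of two wide strips of one band, and be 3 apart.

So their rows differ by 1 or 2, and their bands have different values of $\rho_c$. They therefore lie in the two strips next to a joint. These strips have opposite parities, so the rows differ by exactly 1.

Suppose that $\rho_c$ increases by 1 and that $\lambda$ becomes $\lambda-1$. If the left cell is in row $b$, the right cell is in row $b+1$. Were the left cell in the left column of its strip, we would have $b\equiv\lambda$, and so $b+1\not\equiv\lambda-1\pmod4$. The right cell would be in the right column of its strip, 3 columns away. Hence the left cell is in the last column of its band. ∎

### 2.2. Closing up the pattern

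Let $p\ge281$ and $q$ be integers with $q\not\equiv2\pmod3$. We choose the data above to be invariant under the translation $(a,b)\mapsto(a+p,b+q)$.

**The blocks.** Choose $\beta\in\{9,\dots,26\}$ with $8\beta\equiv p\pmod9$ and $\beta\equiv q\pmod2$. The integer $\alpha=(p-8\beta)/9$ is at least $73/9$, so $\alpha\ge9$. Repeat the word

$$(BA)^9\,B^{\beta-9}A^{\alpha-9}.$$

One period has $p$ columns, $\beta$ joints and $N=6\alpha+5\beta\ge99$ strips. Number its columns and strips from 1. Since $N\equiv q\pmod2$, the translation takes active rows to active rows.

**The strip colours.** Choose $g\in\{0,3,6,9\}$ with $4\mid N-11g$. Give colour 8 to the strips

$$11i+3,\quad 11i+6,\quad 11i+10\qquad(0\le i<g),$$

and to the strips $11g+3,\,11g+7,\dots,N-1$. Repeat this with period $N$. Successive strips of colour 8 differ by 4, except for $11i+3$ and $11i+6$, which have the two adjacent wide strips of a $B$ between them.

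There remain $8g+3(N-11g)/4$ strips in each period. This is a multiple of 3, so we may colour them $9,10,11$ cyclically. Any four consecutive strips include one of colour 8, so the others among them have distinct colours. Thus $(*)$ holds.

**The bands.** Number the bands consecutively, starting anywhere. For $0\le i<\beta$, give band $i$ the residue $\lambda=\lambda_0-i$, where $\lambda_0$ has the parity required in band 0. All these parities are correct, since the required parity changes at each joint.

If $q\equiv0\pmod3$, put $(\rho_4,\rho_5)=(0,1)$ in all these bands. If $q\equiv1\pmod3$, put

$$
(\rho_4,\rho_5)=\begin{cases}(0,1)&\text{in band }0,\\(0,2)&\text{in bands }1,2,\\(1,2)&\text{in bands }3,\dots,\beta-1.\end{cases}
$$

The data of band $i+\beta$ are those of band $i$ increased by $q$. In both cases, bands $\beta-1$ and $\beta$ have the same $(\rho_4,\rho_5)$.

We colour bands $0,\dots,\beta-1$ by the three rules and extend by the translation. All later changes are also repeated in every period. The extension obeys rules 2 and 3, and it obeys rule 1 if $p$ is even.

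*Proof of Theorem 1(a)–(c).* Put $p=(m+n)/2\ge281$ and $q=(m-n)/2$. Exchanging $m$ and $n$ is a symmetry of the lattice that negates $q$, so we may assume $q\not\equiv2\pmod3$.

(a) Here $p$ is even and $3\mid q$. No $\rho_c$ ever changes, so Lemma 3 gives a packing 15-colouring.

(b) Here $p$ is even, and we may assume $q\equiv1\pmod3$. Recolour with 16 the 5s in the last column of band 0 and the 4s in the last column of band 2. By Lemma 3, this removes every conflict. In each of these columns the recoloured cells occupy one class of rows modulo 12, and any two such columns are at least 16 apart. So no new conflict arises.

(c) We may assume that $p$ is odd. If $q\equiv1\pmod3$, use colour 16 as in (b). Declare the first column of band 7 *exceptional*. Colour its cells in inactive rows $16,\dots,21$ cyclically, and let 2 and 3 alternate over the other $p-1$ columns. Each of $16,\dots,21$ has vertical spacing 12 in the exceptional column. As $\beta\ge9$, that column is more than 16 away from every other column containing a colour above 15. ∎

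### 2.3. Periods of odd length

When $m+n$ is odd, the period exchanges the two classes of the chessboard, so colour 1 must pass from one class to the other. We arrange this by cutting between two columns and sliding one side by a single lattice edge.

*Proof of Theorem 1(d).* We may assume that $m+n$ is odd. Write

$$m+n=2p-1,\qquad m-n=2q+\varepsilon,$$

with $\varepsilon=\pm1$ chosen so that $q$ is odd. Then $p\ge281$. Exchanging $m$ and $n$ negates both $q$ and $\varepsilon$, so we may again assume $q\not\equiv2\pmod3$.

**The underlying pattern.** Use the construction of Section 2.2, but replace the first $BA$ of the word by $AB$. As $N$ is odd, $g$ is 3 or 9, so strips 3, 6 and 10 are assigned colour 8. Remove the strip colour of strip 6, which restores $(*)$. Start the cycle $9,10,11$ so that strip 2 has colour 11. Then strips 7 and 11 have colour 11 as well.

| Strip | 2 | 3 | 6 | 7 | 10 | 11 |
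|---|---|---|---|---|---|---|
| Columns | 2, 3 | 4 | 8, 9 | 10 | 14, 15 | 16, 17 |
| Strip colour | 11 | 8 | none | 11 | 8 | 11 |

Columns 1 to 15 lie in one band. Number the bands so that this is band 5, and let $\lambda,\rho_4$ denote its data. If $q\equiv1\pmod3$, use colour 16 as in (b). If $p$ is even, make the first column of band 7 exceptional, as in (c). All these columns are at least 14 away from columns 9 and 10.

For rule 1, treat columns 9 and 10 as a single column of colour 2, so that columns 8 and 11 have colour 3. The alternation closes up, because it involves $p-1$ columns when $p$ is odd and $p-2$ when $p$ is even.

**Recolouring three columns.** Erase every colour other than 4 from columns 9 and 10, and from the primary cells of column 8. Put colour 2 in column 9 on the rows $b\equiv\rho_4+\varepsilon\pmod3$, and in column 10 on the rows $b\equiv\rho_4-\varepsilon\pmod3$.

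Each row now has exactly one cell coloured 2 or 4 in columns 8 to 10. Its cell in column 8 is coloured 3 or 6 precisely when $b\not\equiv\lambda\pmod4$. So the rows $b\equiv\lambda\pmod4$ have two uncoloured cells, and all other rows have one. In the rows with two, colour the left one, using 12 and 13 alternately.

One cell remains in each row.

- If $b\equiv\rho_4-\varepsilon\pmod 3$, it is in column 9.
- If $b\equiv\rho_4+\varepsilon\pmod 3$, it is in column 10.
- If $b\equiv\rho_4\pmod 3$, it is in column 9 when the row is active in strip 7, and in column 10 otherwise.

The remaining cells thus form three classes of rows modulo 6 in each of the two columns. Give colour 8 to one class in column 9 and colour 11 to one class in column 10. Colour each of the other four classes alternately with one of the pairs 16/17, 18/19, 20/21 and 22/23, using each pair once.

The table shows a result for $\varepsilon=1$, with the rows renumbered so that $\rho_4=0$ and $\lambda=1$. A star stands for 12 or 13.

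| Row mod 12 | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| Column 8 | 3 | ★ | 3 | 6 | 3 | ★ | 3 | 6 | 3 | 4 | 3 | 6 |
| Column 9 | 16 | 2 | 8 | 4 | 2 | 18 | 17 | 2 | 8 | ★ | 2 | 19 |
| Column 10 | 4 | 20 | 2 | 22 | 11 | 2 | 4 | 21 | 2 | 23 | 11 | 2 |

At this stage the only conflicts are between the 2s of column 9 and those of column 10. The other new cells are placed as follows.

- The new 8s have vertical spacing 6 and are 5 away from columns 4 and 14.
- The new 11s have vertical spacing 6 and are at least 6 away from columns 3 and 16.
- The new 12s and 13s have vertical spacing 8 and are at least 8 away from the neighbouring columns labelled 12/13, namely 0 and 17.
- Colours 16 to 23 have vertical spacing 12 and are at least 14 away from their occurrences in other columns.

**Sliding.** Cut between columns $9+jp$ and $10+jp$ for every $j\in\mathbb Z$. Translate the piece beginning with column $10+jp$ by $j(-\frac12,\frac\varepsilon2)$. The vector $(-\frac12,\frac\varepsilon2)$ is a lattice edge, so vertices go to vertices. The result has period $(p-\frac12,\,q+\frac\varepsilon2)$, which is $(m,n)$ in the original coordinates.

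Each column still fills a whole line $a=\text{const}$, and successive filled lines are 1 or $\frac12$ apart. Edges only join lines that are $\frac12$ apart. The unfilled vertices are therefore independent, and we give them colour 1.

Distances within a piece are unchanged, and non-adjacent pieces are far apart. Across a cut, distances fall by at most $\frac12$. The 2s of columns 9 and 10 now have heights differing by $\frac32$ modulo 3, so they no longer conflict. Every other pair of even colour $c$ was at distance at least $c/2+1$, so it does not become a conflict.

For odd $c\ge3$, it suffices that pairs across the cut were at distance at least $(c+3)/2$. For $c=9$ this follows from Lemma 3, and for $c>15$ the distance was at least 14. The other colours are checked below.

| Colour $c$ | 3 | 5 | 7 | 11 | 13 | 15 |
|---|---|---|---|---|---|---|
| Last column before the cut that can contain $c$ | 8 | 7 | 6 | 3 | 9 | 5 |
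| First column after the cut that can contain $c$ | 11 | 11 | 11 | 10 | 17 | 14 |

Each difference equals $(c+3)/2$, so we have a packing 23-colouring. ∎

### 2.4. The lower bound

*Proof of Corollary 2.* Distances here are graph distances. The map $(x,y)\mapsto kx+ty$ takes the lattice onto $D(k,t)$ and is a bijection on each neighbourhood. Two vertices have the same image exactly when they differ by a multiple of $(t,-k)$.

Every path in $D(k,t)$ lifts to a lattice path of the same length. So a packing colouring with period $(t,-k)$ gives a packing colouring of $D(k,t)$. By reflection, period $(t,k)$ serves equally well. The upper bounds follow from Theorem 1. For $k=1$, part (a) applies to $(t,1)$ when $t\equiv7\pmod{12}$ and to $(t,-1)$ when $t\equiv5\pmod{12}$.

Conversely, since $k+t>14$, distinct lattice vertices at distance at most 14 have distinct images, which are no further apart. A packing 14-colouring of $D(k,t)$ would thus lift to one of the lattice. By [6], there is none. ∎

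## 3. Discussion

The block $B$ trades one group of colours for another. Colours 4 and 5 each have frequency $1/18$ in $A$ but only $5/96$ in $B$, while colours 6 and 7 rise from $1/36$ to $1/32$. A search with colours 1 to 5 of the Soukal–Holub pattern planted could therefore not have found it.

We have not optimised the constant 561, and short words already give useful colourings. The word $AA$, with strip colours $8,9,10,11$ in rotation, has periods $(18,0)$ and $(0,24)$ in cell coordinates. This is a 15-colouring with a fundamental domain of 864 vertices, against the 5184 of a $72\times72$ grid. Also, the colourings of Theorem 1(a) have the second period $(24,-24)$ in the original coordinates. Hence $\chi_p(C_m\Box C_m)=15$ for every multiple $m\ge576$ of 24.

We do not know whether any of the numbers 16, 21 and 23 is best possible. In Theorem 1(b), colour 16 is confined to two diagonals in each period, and colours 9, 12 and 13 are spaced more widely than they need to be. A SAT-solver working near a single joint might therefore be able to remove colour 16 for all large odd $t$. For even $t$, the graph $D(1,t)$ is not bipartite, and it remains open whether this forces more than 15 colours however large $t$ is.
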